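# Minimax rates for the coherence of multivariate locally stationary 2D wavelet processes with application to colour texture features

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the coherence between two colour channels can be estimated in the multivariate locally stationary 2D wavelet model of Taylor, Eckley and Nunes. Consider $K$ independent Gaussian $N\times N$ images built from a Daubechies wavelet, with $\alpha$-Hölder amplitudes and $\beta$-Hölder coherences, $0<\alpha,\beta\le1$. Fix a scale and direction at which the power is bounded away from zero, and assume a summability condition across scales. The minimax root mean squared error is then of order $(N\sqrt K)^{-1}+N^{-\alpha-\min(\alpha,\beta)}$ for the location-averaged coherence, and $(N\sqrt K)^{-\beta/(\beta+1)}+N^{-\min(2\alpha,\beta)}$ for the coherence at a pixel. The terms free of $K$ arise because oscillations of power in different directions can cancel exactly, so that textures with different coherences have the same law. For finitely many scales we describe every such cancellation and find the exact minimax bias for Lipschitz spectra at interior pixels. We also show that no estimator satisfies the bias bound originally stated for this model.

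**Keywords** Random field · Local coherence · Minimax rate · Alias cancellation · Colour texture

## 1 Introduction

Locally stationary wavelet models describe second-order structure by assigning a variance to each scale and location. They were introduced for time series by Nason et al. (2000) and for images by Eckley et al. (2010). Coherence between series was developed by Sanderson et al. (2010) and Park et al. (2014). Later work includes dual-tree image models (Nelson et al. 2018) and dependence over networks (Jiménez-Varón et al. 2026).

Taylor et al. (2017) proposed the multivariate image model, LS2Wmv, for colour texture. Assuming Lipschitz amplitudes and coherences, they estimate the coherence by a ratio of smoothed, corrected periodograms. Its average over the image then serves as a classification feature. Their theory concerns consistency, and we know of no published minimax rate for either coherence quantity.

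In this article we find both rates at a fixed scale, for Gaussian fields satisfying the assumptions of Sect. 2.1.1. Amplitudes and coherences may have different smoothness, since local contrast can vary more roughly than the dependence between colours. For one image with Lipschitz coherence, the amplitude exponent can be lowered from $1$ to $1/4$ without changing the pointwise rate, and to $1/2$ without changing the rate for the average. Neither exponent can be lowered further.

The obstruction is an exact ambiguity in the model. It is known that non-decimated representations are unique only asymptotically; see for example Van Bellegem and von Sachs (2008). We show that in an image the alias cancellation identity of a filter bank (Daubechies 1992, Chap. 5) creates an ambiguity *within a single scale*. It alters the coherence, and replication cannot remove it.

The closest analogue of our rates is due to Wang et al. (2008), who determined the effect of a rough mean on variance function estimation. Their lower bound matches moments approximately, whereas our competing laws coincide. Our upper bound uses the classical device of a second-order expansion about a pilot estimate (Birgé and Massart 1995). For related corrections of integrated functionals see Jacod and Rosenbaum (2013) and Mies (2023). The additional difficulty here is that one image, possibly with infinitely many scales, must supply the independent pieces that the expansion needs.

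Section 2 sets out the model and its ambiguity. Section 3 gives the limits of estimation, and Sect. 4 illustrates them for texture features. Proofs are collected in the appendix.

## 2 The multivariate 2D wavelet model and its ambiguity

### 2.1 The model

Let $H$ be the polynomial of a real Daubechies low-pass filter, Haar included. It has odd degree $\ell_1$ and $H(0)\ne0$. On the unit circle $|H(x)|^2+|H(-x)|^2=2$, and its only zero there is $-1$. Put
$$G(x)=-x^{\ell_1}H(-1/x),\qquad \phi_j(x)=\prod_{i=0}^{j-1}H(x^{2^i}),\qquad \psi_j(x)=\phi_{j-1}(x)G(x^{2^{j-1}}).$$
The discrete wavelets at scale $j$ are the coefficient arrays of
$$\psi_{j,\mathrm h}(t)=\phi_j(t_1)\psi_j(t_2),\qquad \psi_{j,\mathrm v}(t)=\psi_j(t_1)\phi_j(t_2),\qquad \psi_{j,\mathrm d}(t)=\psi_j(t_1)\psi_j(t_2).$$
We write $\nu$ for a scale-direction pair and $j(\nu)$ for its scale. Since coherence is pairwise, we work with two channels.

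**Definition 1** A Gaussian LS2Wmv field with $J\le\infty$ scales is
$$X_r=\sum_{j(\nu)\le J}\ \sum_{u\in\mathbb Z^2}\psi_{\nu,u-r}\,\varepsilon_{\nu,u},\qquad r\in\mathbb Z^2,$$
where the innovations $\varepsilon_{\nu,u}\sim N_2(0,S_\nu(u))$ are independent and $\sum_\nu\sup_u\|S_\nu(u)\|<\infty$. The amplitudes $W_\nu^{(p)}\ge0$ and coherence $\rho_\nu\in[-1,1]$ satisfy
$$S_\nu^{p,p}=(W_\nu^{(p)})^2,\qquad S_\nu^{1,2}=W_\nu^{(1)}W_\nu^{(2)}\rho_\nu .$$

We observe $K\ge1$ independent copies on $\mathcal R=\{0,\dots,N-1\}^2$, with $N$ a power of two. Each image is thus a window on a larger field, and wavelets are not truncated at its edge. We index spectra by pixel, so that $u$ corresponds to rescaled location $u/N$. We identify $S$ with the triple $(S^{1,1},S^{2,2},S^{1,2})$ and write $|u|=|u_1|+|u_2|$.

#### 2.1.1 Modelling assumptions

Fix a target pair $\eta=(j,l)$ with $j\le J$, exponents $\alpha,\beta\in(0,1]$ and a constant $B\ge2^{j+2}$. The class $\mathcal C$ consists of the fields for which, for all $\nu,p,u,u'$:

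1. $S_\eta^{p,p}(u)\ge1/B$ and $\sum_\nu2^{j(\nu)}\bar S_\nu\le B$, where $\bar S_\nu=\sup_{u,p}S_\nu^{p,p}(u)$;
2. $|W_\nu^{(p)}(u)-W_\nu^{(p)}(u')|\le B(|u-u'|/N)^\alpha$;
3. $|\rho_\nu(u)-\rho_\nu(u')|\le B(|u-u'|/N)^\beta$.

The smoothness conditions of Taylor et al. (2017) imply Assumptions 2 and 3 with $\alpha=\beta=1$. Assumption 1 is additional. Its summability condition allows slower decay than that of white noise, for which $\bar S_\nu=4^{-j(\nu)}$.

### 2.2 Spectra which generate the same field

**Theorem 1** *Let $J<\infty$, and let $\Delta_\nu$ be the difference between the spectra of two Gaussian LS2Wmv fields. The fields have the same law on $\mathbb Z^2$ if and only if, for every $j\le J$ and every $u$, with $m=2^{j-1}$,*
$$\Delta_{j,\mathrm h}(u_1+m,u_2)=-\Delta_{j,\mathrm h}(u),\qquad \Delta_{j,\mathrm v}(u_1,u_2+m)=-\Delta_{j,\mathrm v}(u),\qquad \Delta_{j,\mathrm d}=\Delta_{j,\mathrm h}+\Delta_{j,\mathrm v}.\tag{1}$$
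*Condition (1) remains sufficient when $J=\infty$.*

A time series with finitely many scales has no such ambiguity. There the covariance at the largest lag reveals the coarsest spectrum, and the others follow by subtraction. Theorem 1 is compatible with the uniqueness theorem of Taylor et al. (2017), which concerns the limiting local covariance.

## 3 Limits of estimation for LS2Wmv processes

### 3.1 Coherence

Let $\bar\rho_\eta=N^{-2}\sum_{u\in\mathcal R}\rho_\eta(u)$. This is the population version of the coherence feature in Algorithm 1 of Taylor et al. (2017). Our main result is the following.

**Theorem 2** *For all $N\ge N_0$, $K\ge1$, $j\le J\le\infty$ and $s\in\mathcal R$,*
$$\inf_{\hat\rho}\sup_{\mathcal C}\ \{\mathbb E(\hat\rho-\bar\rho_\eta)^2\}^{1/2}\ \asymp\ \frac1{N\sqrt K}+N^{-\alpha-\min(\alpha,\beta)},\tag{2}$$
$$\inf_{\hat\rho}\sup_{\mathcal C}\ \{\mathbb E(\hat\rho-\rho_\eta(s))^2\}^{1/2}\ \asymp\ (N\sqrt K)^{-\beta/(\beta+1)}+N^{-\min(2\alpha,\beta)}.\tag{3}$$
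*The infima are over all estimators. The implied constants and $N_0$ depend only on $H,j,\alpha,\beta$ and $B$.*

From a single image, the average coherence can therefore be estimated at the parametric rate $N^{-1}$ exactly when
$$\alpha\ge\tfrac12\quad\text{and}\quad\alpha+\beta\ge1.$$
The pointwise rate $N^{-\beta/(\beta+1)}$, which is optimal even with known amplitudes, is attainable exactly when $\alpha\ge\beta/(2\beta+2)$. In the Lipschitz case the two rates are $N^{-1}$ and $N^{-1/2}$. Replication improves them to $N^{-2}$ and $N^{-1}$ at $K\asymp N^2$, and no further.

The lower bound $N^{-2\alpha}$ holds even if the coherence is known to be constant. It has no counterpart for independent Gaussian pixels, where the sign of the product of the two channels has mean $(2/\pi)\arcsin\rho$ whatever the positive amplitudes.

For rough amplitudes, tuning the usual estimator does not achieve (3). Let $\hat\rho_b(s)$ be the estimator of Taylor et al. (2017) with uniform weights on the square of side $2b+1$ centred at $s$. That is, the smoothed periodograms are corrected by the inverse inner product matrix $A_J^{-1}$ and substituted into $S^{1,2}/(S^{1,1}S^{2,2})^{1/2}$. We set it to zero if an auto-spectral estimate is not positive.

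**Proposition 1** *Fix $J<\infty$, $K=1$, $\beta=1$ and $\alpha<1/2$. There is $c>0$ such that, for all large $N$ and every deterministic $b$ for which $\hat\rho_b(s)$ uses only pixels of $\mathcal R$,*
$$\sup_{\mathcal C}\{\mathbb E(\hat\rho_b(s)-\rho_\eta(s))^2\}^{1/2}\ge cN^{-2\alpha/(2\alpha+1)}.$$

At $\alpha=1/4$ this is $N^{-1/3}$, whereas the minimax rate is $N^{-1/2}$.

### 3.2 Bias of spectral estimators

**Theorem 3** *Fix $\eta=(j,l)$, channels $p,q$ and $j\le J<\infty$, and consider estimators with finite mean.*

*(a) Let $\mathcal L$ be the class of Gaussian LS2Wmv fields whose spectral entries are all $(L/N)$-Lipschitz with respect to $|\cdot|$. Let $s\in\mathcal R$ be farther from the edge than a constant depending only on $H$ and $J$. Then, for every $K$,*
$$\inf_{\hat S}\sup_{\mathcal L}|\mathbb E\hat S-S_\eta^{p,q}(s)|=\begin{cases}2^jL/(4N),&l\in\{\mathrm h,\mathrm v\},\\ 2^jL/(2N),&l=\mathrm d.\end{cases}$$

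*(b) Let $b_N\to\infty$, let $s_N\in\mathcal R$, and let $\hat S_N$ be any sequence of estimators. There are Lipschitz amplitude and coherence functions of rescaled location, independent of $N$ and with power only at scale $j$, for which*
$$\limsup_{N\to\infty}\ b_NN\,|\mathbb E\hat S_N-S_\eta^{p,q}(s_N)|=\infty .$$

Theorem 3 and Eq. (12) of Taylor et al. (2017) state a bias of order $1/(bN)$ for bandwidth $b$. By part (b), no estimator has this property when $b\to\infty$. Their proof bounds a normalising denominator from above where a lower bound is needed. With that step corrected it gives $O(b/N)$, so their conclusion of asymptotic unbiasedness is unaffected.

## 4 Application to colour texture features

The hair colour experiment of Taylor et al. (2017) uses $64\times64$ sub-images, and their feature vector typically omits only the coarsest scale. Accordingly, take $N=64$, $j=5$ and $g(u)=\cos(4\pi u_1/64)$, so that $g(u_1+16,u_2)=-g(u)$. Give the horizontal and diagonal directions at this scale the same spectrum, chosen from Table 1, and keep all other spectra fixed.

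**Table 1** Four spectra and their coherence features, with averages rounded to two decimal places

| Texture | $(S^{1,1},S^{2,2},S^{1,2})$ | Maximum coherence | Average coherence |
|---|---|---|---|
| A | $(1,\ 1,\ 0.6)$ | 0.6 | 0.60 |
| A′ | $(1+0.8g,\ 1-0.8g,\ 0.6)$ | 1 | 0.76 |
| B | $(1,\ 1,\ 0)$ | 0 | 0.00 |
| B′ | $(1+0.8g,\ 1+0.8g,\ -0.2g)$ | 1 | 0.17 |

These amplitudes and coherences are smooth functions of rescaled location. By Theorem 1, A and A′ have the same law for every Daubechies wavelet, as do B and B′. If the other cross-spectra vanish, the channels of B′ are independent even though its coherence reaches one.

Empirical coherence features may still discriminate well between different laws. At coarse scales, however, they cannot be read as accurate estimates of the model coherence without stronger restrictions on the spectra.

## 5 Conclusion

For Gaussian fields in $\mathcal C$, cancellation between directions and ordinary sampling error together determine the minimax rates for local and averaged coherence at a fixed scale. The estimator attaining these rates uses the class parameters and has large constants, so it is not offered as a practical procedure. Adaptation, and sharp risk bounds when the target scale grows with $N$, are not treated here.

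## A Proofs

Laurent polynomials act on arrays by $(t^va)(u)=a(u+v)$. For a Laurent polynomial $f$, write
$$[f]_k(t)=\sum_vf_vf_{v-k}t^v.$$
This is the coefficient of $x^k$ in $f(tx)f(1/x)$, with operations taken coordinatewise. Definition 1 gives
$$C_k(r):=\mathbb E\,X_rX_{r+k}'=\sum_\nu\big([\psi_\nu]_k(t)S_\nu\big)(r).\tag{4}$$

### Proof of Theorem 1

Let $\tau(t,x)=H(tx)H(1/x)+G(tx)G(1/x)$. The definition of $G$ gives the alias cancellation identity $\tau(-1,x)=0$. Hence, with $f=H/G$,
$$\tau(t,x)=G(tx)G(1/x)\{1-f(tx)/f(-x)\}.$$

Suppose that $\tau(t_0,\cdot)\equiv0$ for some complex $t_0\neq0$. Then $f(\zeta x)\equiv f(x)$ with $\zeta=-t_0$. Since $1$ is a pole of $f$, so is every power of $\zeta$. There are finitely many poles, so $|\zeta|=1$ and $G(\zeta)=0$, which forces $\zeta=1$. Moreover $\partial_t\tau(-1,\cdot)\not\equiv0$, because $f$ is not constant.

Put $Q_{j,k}=[\psi_j]_k$ and $T_{j,k}=[\phi_j]_k+[\psi_j]_k$. With $m=2^{j-1}$,
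$$\sum_kT_{j,k}(t)x^k=\phi_{j-1}(tx)\phi_{j-1}(1/x)\,\tau(t^m,x^m).$$
Thus $1+t^m$ divides every $T_{j,k}$, and the quotients have no common non-zero complex root. By Bézout's identity, $1+t^m$ is a combination of the $T_{j,k}$ with real Laurent polynomial coefficients.

The contribution of scale $j$ to (4) is
$$T_{j,k_1}(t_1)Q_{j,k_2}(t_2)S_{j,\mathrm h}+Q_{j,k_1}(t_1)T_{j,k_2}(t_2)S_{j,\mathrm v}+Q_{j,k_1}(t_1)Q_{j,k_2}(t_2)(S_{j,\mathrm d}-S_{j,\mathrm h}-S_{j,\mathrm v}).$$
It depends on the spectra only through
$$(1+t_1^m)S_{j,\mathrm h},\qquad(1+t_2^m)S_{j,\mathrm v},\qquad S_{j,\mathrm d}-S_{j,\mathrm h}-S_{j,\mathrm v}.\tag{5}$$
This proves sufficiency for all $J\le\infty$.

For necessity, note that $\phi_j$ and $\psi_j$ have degree $\ell_j=(2^j-1)\ell_1$. The polynomial $Q_{j,\ell_j}$ is a non-zero monomial. In contrast $T_{j,\ell_j}=0$, since the end coefficients of the filters satisfy $H_0H_{\ell_1}+G_0G_{\ell_1}=0$.

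Only scale $J$ contributes at lags with a coordinate equal to $\ell_J$. Lag $(\ell_J,\ell_J)$ therefore gives the third array in (5) for $j=J$. The lags $(k_1,\ell_J)$ then give every $T_{J,k_1}(t_1)S_{J,\mathrm h}$, and Bézout's identity gives the first array. The second follows symmetrically.

Subtract the contribution of scale $J$ and repeat. This expresses every array in (5) as a finite linear combination of shifts of the $C_k$, with coefficients depending only on $H$ and $J$. Equal laws therefore imply (1). $\square$

### Proof of Theorem 2: lower bounds

We use the two-point bound (Tsybakov 2009, Theorem 2.2). If two laws have Kullback–Leibler divergence at most one, the maximum root mean squared error is at least an absolute constant times the difference between their targets. Unspecified amplitudes and coherences below are zero.

Let $\eta'=(j,\mathrm d)$ if $l\ne\mathrm d$, and $\eta'=(j,\mathrm h)$ otherwise. Let $i_*=2$ if $l=\mathrm v$, and $i_*=1$ otherwise. Put
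$$\sigma(u)=(-1)^{\lfloor u_{i_*}/2^{j-1}\rfloor},\qquad\theta=N^{-\alpha}/4,\qquad\theta'=N^{-\beta}/4.$$
Take $S_\eta=S_{\eta'}$, and consider the two pairs
$$(1,1,\tfrac12)\quad\text{and}\quad(1+\theta\sigma,\,1-\theta\sigma,\,\tfrac12),$$
$$(1,1,0)\quad\text{and}\quad(1+\theta\sigma,\,1+\theta\sigma,\,\theta'\sigma).$$
Within each pair the laws agree, by Theorem 1. The coherences in the first pair are $1/2$ and $\frac12(1-\theta^2)^{-1/2}$. In the second they are $0$ and $\theta'(\sigma-\theta)/(1-\theta^2)$. Every amplitude oscillates by at most $N^{-\alpha}$ and every coherence by at most $N^{-\beta}$, so all four fields lie in $\mathcal C$.

The first pair separates both targets by at least $\theta^2/4$. The second separates the pointwise targets by at least $\theta'/2$. It separates the averages by at least $\theta\theta'$, since $\sigma$ averages to zero when $N\ge2^j$. This gives the terms free of $K$.

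Next let only $\eta$ be active, and compare $S_\eta=(1,1,g(u))$ with $(1,1,0)$, where $|g|\le1/2$. The data are functions of the innovations. Their divergence is therefore at most
$$-\tfrac K2\sum_u\log\{1-g(u)^2\}\le K\sum_ug(u)^2,\tag{6}$$
where the sums cover the $O(N^2)$ sites which affect the image. Taking $g\equiv c/(N\sqrt K)$ with $c$ small completes the lower bound in (2).

For (3), put $b=(N^\beta/\sqrt K)^{1/(\beta+1)}$, so that $(b/N)^\beta=(N\sqrt K)^{-\beta/(\beta+1)}$. If $b<1$, this is below the bound of order $N^{-\beta}$ already proved. Otherwise take $g(u)=cN^{-\beta}(b-|u-s|)_+^\beta$. This field lies in $\mathcal C$, the divergence (6) is $O(c^2)$, and $g(s)=c(b/N)^\beta$. $\square$

### Proof of Theorem 2: upper bounds

Let $\gamma=\min(\alpha,\beta)$. For a triple $x$, write $x=O\langle\delta\rangle$ if $x_1,x_2=O(\delta^\alpha)$ and $x_3=O(\delta^\gamma)$. Constants depend only on $H,j,\alpha,\beta,B$. The assumptions give
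$$S_\nu(u)-S_\nu(u')=O\langle|u-u'|/N\rangle\qquad\text{for }|u-u'|=O(N).$$

**Step 1: a filter for the coarse scales.** Let $n=\max(j,7)$, and set $S_\nu=0$ at any scale beyond $J$. Define
$$\Phi(t)=\phi_n(t_1)\phi_n(t_2),\qquad\Omega=\{\zeta\in\mathbb C^2:\zeta_1^{2^n}=\zeta_2^{2^n}=1\},\qquad a(t)=\prod_{\zeta\in\Omega\setminus\{\mathbf 1\}}\Phi(\zeta t),$$
where $\mathbf 1=(1,1)$. The polynomial $a$ has real coefficients. Put $Z=a(t)X$ and $\chi_\nu=a\psi_\nu$, so that $Z=\sum_\nu\chi_\nu(t)\varepsilon_\nu$.

The product $a\Phi$ is $\Omega$-invariant, and hence is a polynomial in $t_1^{2^n},t_2^{2^n}$. So is $\psi_\nu/\Phi$ when $j(\nu)>n$. Consequently:

(∗) At scales beyond $n$, $Z_r$ involves only innovations at sites $u\equiv r\pmod{2^n}$.

In particular, for $k\notin2^n\mathbb Z^2$,
$$c_k(r):=\mathbb E\,Z_rZ_{r+k}'=\sum_{j(\nu)\le n}\big([\chi_\nu]_k(t)S_\nu\big)(r).$$

We claim that the $3n$ vectors $([\chi_\nu]_k(\mathbf 1))_{k\notin2^n\mathbb Z^2}$, $j(\nu)\le n$, are linearly independent. Suppose that a combination with real coefficients $x_\nu$ vanishes. Then $\sum x_\nu|\chi_\nu|^2$ is $\Omega$-invariant on the torus. Dividing by $|a\Phi|^2$ shows that $f=\sum x_\nu|\psi_\nu|^2/|\Phi|^2$ is invariant almost everywhere.

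Orthonormality of translates by $2^n\mathbb Z^2$ gives
$$\sum_{\zeta\in\Omega}|\Phi(\zeta t)|^2=\sum_{\zeta\in\Omega}|\psi_\nu(\zeta t)|^2=4^n .$$
Summing $f|\Phi|^2=\sum x_\nu|\psi_\nu|^2$ over an orbit shows that $f=\sum x_\nu$ almost everywhere. By continuity, $\sum x_\nu|\psi_\nu|^2=(\sum x_\nu)|\Phi|^2$ everywhere. At $t=\mathbf 1$ every $\psi_\nu$ vanishes and $\Phi$ does not, so $\sum x_\nu=0$ and $\sum x_\nu|\psi_\nu|^2\equiv0$. Theorem 1, applied to the constant spectra $x_\nu^+I$ and $x_\nu^-I$, now gives $x=0$. This proves the claim.

Choose a set $\mathcal K$ of $3n$ lags outside $2^n\mathbb Z^2$ for which the matrix $M(t)=([\chi_\nu]_k(t))_{k,\nu}$ is invertible at $\mathbf 1$. Let $d=\det M$, and let $(\lambda_k(t))_{k\in\mathcal K}$ be row $\eta$ of $d(1/t)\operatorname{adj}M(t)/d(\mathbf 1)^2$. Then
$$\sum_k\lambda_k(t)M_{k,\nu}(t)=w(t)\,1_{\{\nu=\eta\}},\qquad w(t)=d(t)d(1/t)/d(\mathbf 1)^2.\tag{7}$$
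The coefficients of $w$ satisfy $\sum w_v=1$ and $w_v=w_{-v}$.

**Step 2: local quadratic statistics.** Let $U_k(r)$ be the average over the $K$ images of
$$\big(Z_r^{(1)}Z_{r+k}^{(1)},\ Z_r^{(2)}Z_{r+k}^{(2)},\ Z_r^{(1)}Z_{r+k}^{(2)}\big).$$
Write $\lambda_k(t)=\sum_{v\in\mathcal V}\lambda_{k,v}t^v$, with $\mathcal V$ finite. Set
$$Y_v=\sum_k\lambda_{k,v}U_k,\qquad Y=\sum_vY_v,$$
and denote their means by $y_v$ and $y$. Identity (7) gives
$$\sum_vy_v(r+v)=\sum_vw_vS_\eta(r+v).\tag{8}$$
By (7) at $t=\mathbf 1$, the difference $y(r)-S_\eta(r)$ is a fixed finite combination of increments of the spectra. Similarly, $y_v$ is a fixed finite combination of their shifts. Hence
$$y(r)-S_\eta(r)=O\langle1/N\rangle,\qquad y_v(r)-y_v(r')=O\langle|r-r'|/N\rangle.\tag{9}$$

Every lag-$k$ covariance of $Z$ is bounded in absolute value by $\Gamma(k)=\sum_\nu\bar S_\nu\sum_v|\chi_{\nu,v}\chi_{\nu,v-k}|$. We have $\|\psi_\nu\|_2=1$ and $\|\psi_\nu\|_1=O(2^{j(\nu)})$, so Young's inequality and Assumption 1 give $\|\Gamma\|_2=O(1)$. By Isserlis' formula, covariances between entries of $U_k(r)$ and $U_k(r+i)$ are bounded by
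$$K^{-1}\{\Gamma(i)^2+\Gamma(i+k)\Gamma(i-k)\}.$$
This sums over $i$ to $O(1/K)$. Therefore, for any finitely supported deterministic triples $x(r)$,
$$\operatorname{Var}\Big(\sum_rx(r)\cdot Y_v(r)\Big)\le\frac CK\sum_r\|x(r)\|^2,\tag{10}$$
and the same holds for $Y$.

**Step 3: independent pieces of one image.** Choose a constant integer $\ell_*$ such that all innovations of scale at most $n$ entering any $U_k(r)$ lie within sup-distance $\ell_*$ of $r$. Choose a multiple $\mu$ of $2^n$ with $(4\ell_*+1)^2/\mu^2\le1/20$, and put $\mathcal K_0=\mathcal K\cup\{0\}$. Call offsets $e,e'\in\mathbb Z^2$ *separated* if

- $e+\mathcal K_0$ and $e'+\mathcal K_0$ are disjoint modulo $2^n$, and
- $e-e'$ is at sup-distance more than $2\ell_*$ from $\mu\mathbb Z^2$.

Let $\mathcal S$ be a coset of $\mu\mathbb Z^2$. For separated offsets, the entire arrays $(U_k(s+e))_{k\in\mathcal K,s\in\mathcal S}$ and $(U_k(s+e'))_{k\in\mathcal K,s\in\mathcal S}$ involve disjoint sets of innovations. The first condition and (∗) ensure this beyond scale $n$, and the second ensures it at the remaining scales.

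For a given $e$, the proportion of offsets modulo $\mu$ that are not separated from it is at most $(3n+1)^2/4^n+1/20\le1/10$. We can thus choose pairwise separated offsets $e_0,e_1,e_2$. For each $v\in\mathcal V$ we can also choose $f_v,g_v$, separated from each other and from each of $v,e_1,e_2$. All these offsets are fixed independently of $N$, $K$ and $J$.

**Step 4: the pilot.** Remove a margin of bounded width from $\mathcal R$ to obtain a square $\mathcal R_1$ on which all the $U_k$ are observable. Remove a further bounded margin to obtain a square $\mathcal R_2$ whose translates by all the offsets above, including those in $\mathcal V$, lie in $\mathcal R_1$. Put
$$b=\lceil(N^\alpha/\sqrt K)^{1/(\alpha+1)}\rceil,\qquad\delta=b/N.$$
For $r\in\mathcal R_1$, average $Y$ over the points $r+\mu i\in\mathcal R_1$ with $\|i\|_\infty\le b$. There are at least $cb^2$ such points. Let $P(r)$ be this average, clipped coordinatewise to the box
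$$\mathcal B=[1/(2B),2B]^2\times[-2B,2B].$$

Before clipping, the bias is $O\langle\delta\rangle$ by (9). By (10), each standard deviation is $O(1/(b\sqrt K))=O(\delta^\alpha)$. For polynomials of degree at most two in Gaussian variables, the $L^6$ norm is at most an absolute constant times the $L^2$ norm (Janson 1997, Theorem 5.10). Clipping does not increase any coordinate error. Thus
$$P(r)-S_\eta(r)=O\langle\delta\rangle\quad\text{coordinatewise in }L^6.\tag{11}$$

**Step 5: the corrected statistic.** Let $F(x)=x_3/\sqrt{x_1x_2}$. Its derivatives of order at most three are bounded on $\mathcal B$, and it is linear in $x_3$. Hence, uniformly over $x\in\mathcal B$, for $i=2,3$ and $0<\epsilon\le1$,
$$F^{(i)}(x)[z_1,\dots,z_i]=O(\epsilon^{(i-1)\alpha+\gamma})\quad\text{if }z_1,\dots,z_i=O\langle\epsilon\rangle.\tag{12}$$
If the hypotheses hold in $L^6$, the conclusion holds in $L^2$ by Hölder's inequality.

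For $s\in\mathcal R_2$, abbreviate $P=P(s+e_0)$ and $P_v=P(s+f_v)$. Define
$$\begin{aligned}
V_*(s)&=F(P)+F'(P)\big[\tfrac12\{Y(s+e_1)+Y(s+e_2)\}-P\big]\\
&\qquad+\tfrac12F''(P)[Y(s+e_1)-P,\ Y(s+e_2)-P],\\
D_v(s)&=Y_v(s+v)-\tfrac12\{Y_v(s+e_1)+Y_v(s+e_2)\},\\
V_v(s)&=F'(P_v)[D_v(s)]+F''(P_v)[Y(s+g_v)-P_v,\ D_v(s)],
\end{aligned}$$
and put $V=V_*+\sum_{v\in\mathcal V}V_v$. The term $V_*$ corrects the pilot error. The terms $V_v$ remove the first-order leakage from other scales and directions.

We show that, for deterministic probability weights $\kappa$ on $\mathcal R_2$,
$$\Big\|\sum_s\kappa(s)\Big\{V(s)-\sum_vw_v\rho_\eta(s+v)\Big\}\Big\|_{L^2}\le C\Big(\frac{\|\kappa\|_2}{\sqrt K}+N^{-\alpha-\gamma}\Big).\tag{13}$$

*Conditional means.* Put
$$\bar y=\tfrac12\{y(s+e_1)+y(s+e_2)\},\qquad z=y(s+e_1)-y(s+e_2),\qquad d_v=\mathbb ED_v(s).$$
By (9), each of $z$, $d_v$, $\bar y-S_\eta(s)$ and $y(s+g_v)-\bar y$ is $O\langle1/N\rangle$. In particular $\bar y\in\mathcal B$ for $N\ge N_0$.

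Fix a coset $\mathcal S$, and condition each term on its own pilot array over $\mathcal S\cap\mathcal R_2$. By Step 3, the conditional means of $V_*(s)$ and $V_v(s)$ are respectively
$$F(P)+F'(P)[\bar y-P]+\tfrac12F''(P)[\bar y-P,\bar y-P]-\tfrac18F''(P)[z,z]$$
and
$$F'(P_v)[d_v]+F''(P_v)[\bar y-P_v,d_v]+F''(P_v)[y(s+g_v)-\bar y,d_v].$$
The last term in each expression is $O(N^{-\alpha-\gamma})$ by (12). Apply Taylor's theorem to the other terms, using (11), (12) and $1/N\le\delta$. The conditional means then equal $F(\bar y)$ and $F'(\bar y)[d_v]$, up to $O(\delta^{2\alpha+\gamma}+N^{-\alpha-\gamma})$ in $L^2$.

By (8) and (12), these deterministic quantities add up to
$$\sum_vw_v\{F(\bar y)+F'(\bar y)[S_\eta(s+v)-\bar y]\}=\sum_vw_v\rho_\eta(s+v)+O(N^{-\alpha-\gamma}).$$

*Conditional variances.* Given its pilot array, each of $\sum_{s\in\mathcal S}\kappa(s)V_*(s)$ and $\sum_{s\in\mathcal S}\kappa(s)V_v(s)$ is separately affine in two independent arrays satisfying (10). The variance of a function of two independent arrays is at most the sum of its two expected conditional variances (Efron and Stein 1981). When one array is fixed, the coefficient of the other at $s$ is $\kappa(s)$ times a triple with bounded second moment. Hence (10) bounds the variance given the pilots by $C\|\kappa\|_2^2/K$.

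*Combining the bounds.* The numbers of cosets and of terms are bounded, so it remains to control $\delta^{2\alpha+\gamma}$. We have
$$\delta\le N^{-1}+(N\sqrt K)^{-1/(\alpha+1)},\qquad\frac{2\alpha+\gamma}{\alpha+1}\ge\min(1,\alpha+\gamma).$$
The second inequality holds because its left side is a weighted mean of $1$ and $\alpha+\gamma$. Therefore
$$\delta^{2\alpha+\gamma}\le C\{(N\sqrt K)^{-1}+N^{-\alpha-\gamma}\}.$$
Since $\|\kappa\|_2\ge1/N$, this proves (13).

**Step 6: the estimators.** Both estimators have the form $\sum_r\kappa(r)V(r)$. Let $\pi:\mathcal R\to\mathcal R_2$ be the nearest-point map.

For (3), let $b'=\lceil(N^\beta/\sqrt K)^{1/(\beta+1)}\rceil$. Take $\kappa$ uniform on the points of $\mathcal R_2$ within sup-distance $b'$ of $\pi(s)$. By (13) and Assumption 3, the error is at most
$$C\{(b'\sqrt K)^{-1}+(b'/N)^\beta+N^{-\alpha-\gamma}\},$$
which has the required order.

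For (2), take $\kappa(r)=\#\pi^{-1}(r)/N^2$, so that $\|\kappa\|_2=O(1/N)$. We must compare $N^{-2}\sum_{r\in\mathcal R}\sum_vw_v\rho_\eta(\pi(r)+v)$ with $\bar\rho_\eta$. The $O(N)$ sites outside $\mathcal R_2$ contribute $O(N^{-1-\beta})$ to the difference.

For the other sites, put $\partial_v(r)=\rho_\eta(r+v)-\rho_\eta(r)=O(N^{-\beta})$. By the symmetry of $w$, their contribution is
$$\frac1{2N^2}\sum_vw_v\sum_{r\in\mathcal R_2}\{\partial_v(r)-\partial_v(r-v)\}.$$
Each inner sum telescopes to $O(N)$ terms, so this is also $O(N^{-1-\beta})$. Since $1+\beta\ge\alpha+\gamma$, (2) follows. $\square$

### Proof of Proposition 1

Let $b_*=N^{2\alpha/(2\alpha+1)}$, and let $C_1$ be a large constant. If $b\le C_1b_*$, the estimator involves only $O(b_*^2)$ innovations. Applying (6) to those sites, with $g\equiv c/b_*$, gives an error of at least $c'/b_*$.

If $b>C_1b_*$, let only $\eta$ be active, with
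$$S_\eta=\big(1+g,\ 1-g,\ \tfrac12\sqrt{1-g^2}\big),\qquad g(u)=\tfrac14\operatorname{sign}(u_1-s_1)\min(|u_1-s_1|/N,1)^\alpha.$$
This field lies in $\mathcal C$ and has coherence $1/2$. The mean of the corrected periodogram is a fixed finite filter applied to $S_\eta$, and the correction by $A_J^{-1}$ makes its weights sum to one.

Over the window, $g$ averages to zero and $g^2$ averages to at least $c(b/N)^{2\alpha}$. The smoothed triple therefore has mean $(1+x,1-x,z)$, where
$$x=O(N^{-\alpha}),\qquad z\le\tfrac12-c(b/N)^{2\alpha}+O\{N^{-\alpha}(b/N)^\alpha\}.$$
For large $C_1$, the value of $F$ at this mean is at most $1/2-c'(b/N)^{2\alpha}$.

The periodogram has finite dependence range and bounded variance, so each smoothed entry has variance $O(b^{-2})$. By Chebyshev's inequality, with probability at least $1/2$ the error is at least $c'(b/N)^{2\alpha}-C/b$. This exceeds $c''/b_*$ when $C_1$ is large. $\square$

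### Proof of Theorem 3

Let $m=2^{j-1}$ and $\Lambda(x)=m/2-\operatorname{dist}(x,2m\mathbb Z)$. This function is 1-Lipschitz, with $\Lambda(0)=m/2$ and $\Lambda(x+m)=-\Lambda(x)$. Let $\mathsf E$ be the $2\times2$ matrix of ones.

(a) Put $a_i(u)=(L/N)\Lambda(u_i-s_i)$ and $c=1+2Lm/N$. The spectra
$$S^\pm_{j,\mathrm h}=cI\pm a_1\mathsf E,\qquad S^\pm_{j,\mathrm v}=cI\pm a_2\mathsf E,\qquad S^\pm_{j,\mathrm d}=cI\pm(a_1+a_2)\mathsf E$$
are positive definite, belong to $\mathcal L$ and generate the same law. Half the difference between their targets is $Lm/(2N)$ for $l\ne\mathrm d$, and $Lm/N$ for $l=\mathrm d$. This proves the lower bound.

By the proof of Theorem 1, the arrays (5) have unbiased quadratic estimators which use only pixels within a bounded distance. Taking linear combinations of their shifts gives unbiased estimators of
$$\tfrac12(1+t_1^m)S_{j,\mathrm h},\qquad\tfrac12(1+t_2^m)S_{j,\mathrm v},\qquad\tfrac14(1+t_1^m)(1+t_2^m)S_{j,\mathrm d}.$$
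At $s$, these differ from the targets by at most $Lm/(2N)$, $Lm/(2N)$ and $Lm/N$ respectively.

(b) Choose increasing $N_i$ with $b_{N_i}\ge4^i$, and take $\eta'$ and $i_*$ as in the lower bounds for Theorem 2. For signs $\omega_i$, give both $\eta$ and $\eta'$ the following spectrum at rescaled location $z$:
$$(1+m)I+\sum_{i\ge1}\omega_i\,2^{-i}N_i^{-1}\Lambda\big(N_iz_{i_*}-(s_{N_i})_{i_*}\big)\,\mathsf E.$$
Its entries are bounded and 1-Lipschitz, and its eigenvalues are at least one. Its amplitudes and coherence are therefore Lipschitz.

By Theorem 1, reversing $\omega_i$ leaves the law at size $N_i$ unchanged. It moves the target by $2^{-i}m/N_i$. With independent fair signs, the event that the absolute bias at size $N_i$ is at least $2^{-i-1}m/N_i$ thus has probability at least $1/2$. By the reverse Fatou lemma, some sign sequence lies in infinitely many of these events. Along the corresponding sizes, $b_NN$ times the absolute bias is at least $2^{i-1}m$, which tends to infinity. $\square$
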